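# Exact Convergence Criterion for Linear Methods with Fading Memory for the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Many methods for the split common fixed point problem combine the residuals of the given operators linearly. We consider all methods of this kind which have an intermittent control, a summably fading memory, and nondegenerate gains whose directions recur. The coefficients may be linear operators and may change from step to step. Suppose that the linear transformation in the problem has infinite rank. We prove that such a method converges weakly, under square-summable errors, for every consistent problem with strongly quasi-nonexpansive operators satisfying the demi-closedness principle if and only if two conditions hold. The gains must be positive multiples of adjoints taken in one common inner product, and an explicit quadratic form must be asymptotically nonnegative. Otherwise some problem with smooth operators has an unbounded orbit, in which errors occur only at repeated evaluations. In particular, every convergent method of this class is quasi-Fejér monotone in a suitable norm. As applications we obtain exact step size thresholds for asynchronous and alternating *CQ*-type methods.

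## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set which a linear operator $A$ maps into another convex set. Byrne [2] solved it by the *CQ*-method. Censor and Segal [3] replaced the two sets by common fixed point sets of two finite families of operators, which gives the split common fixed point problem (SCFPP). Cegielski [4] showed that the convergence of many methods for the SCFPP follows from one theorem on a block-iterative procedure. He assumed only that the operators are quasi-nonexpansive and satisfy the demi-closedness principle. This approach was developed in [5,6]. Related theories cover inertia and memory [7,8], variable metrics [9] and delays [10].

These results give sufficient conditions, and their proofs rest on some form of Fejér monotonicity. This leaves open how general a convergent method can be. In particular, can a method solve all problems considered in [4] without any Fejér structure?

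In this paper we answer this question for methods which are linear in the residuals, have an intermittent control and a summably fading memory, and whose gains are nondegenerate and have recurrent directions (Definitions 3.1 and 3.2). The *gain* of a step is the linear operator describing the lasting effect of its residual. We do not assume that the gains involve $A^*$, that the coefficients commute, or that they are constant. Let $A$ have infinite rank, and admit square-summable errors. We show that the method converges for all consistent problems with strongly quasi-nonexpansive operators satisfying the demi-closedness principle if and only if

1. there is one positive definite operator $P$ such that the gains belonging to the two families are positive multiples of $P$ and of $PA^*$, respectively, and
2. a number $\kappa$, given explicitly by the coefficients, is nonnegative.

Already the boundedness of all orbits forces both conditions.

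The closest results known to us concern other problem classes. Ryu [11] characterized the unconditionally convergent frugal resolvent splittings of two monotone operators without lifting. For more operators, Åkerman et al. [12] characterized the *averaged* frugal splittings with minimal lifting. They derive an adjoint relation from nonexpansivity and ask whether convergence alone forces it [12, Lemma 4.1 and Remark 4.2]. Our Theorem 5.2 is a statement of this type for the SCFPP, although it does not answer their question on monotone inclusions. Upadhyaya et al. [13] characterized the existence of quadratic Lyapunov inequalities of a prescribed type for first-order methods with constant coefficients. Such inequalities are sufficient conditions for convergence.

We borrow from control theory the description of an algorithm as a linear system with nonlinear feedback, see [14]. Our sufficiency proof is a dissipation argument of the kind used there. Converse theorems for robust stability with time-varying uncertainties go back to Megretski and Treil [15] and to Shamma [16]. They concern stable linear parts, whereas a method for the SCFPP must leave every solution at rest. Moreover, our counterexamples have to consist of finitely many fixed operators satisfying the demi-closedness principle.

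Section 2 contains notation and standard facts. The class of methods is introduced in Sect. 3. In Sect. 4 we develop a technique for constructing unbounded orbits. The characterization is proved in Sect. 5 and applied in Sect. 6.

## 2 Preliminaries

All Hilbert spaces are real and all linear operators are bounded. For $\alpha>-1$ put
$$g_\alpha(u,y):=2\langle u,y\rangle+(1+\alpha)\|u\|^2. \tag{1}$$
An operator $S:\mathcal H\to\mathcal H$ with a fixed point is called $\alpha$-*SQNE* iff $\|Sy-z\|^2\le\|y-z\|^2-\alpha\|Sy-y\|^2$, or equivalently,
$$g_\alpha(Sy-y,\,y-z)\le 0, \tag{2}$$
for all $y\in\mathcal H$ and $z\in\operatorname{Fix}S$. The values $\alpha>0$ give the *strongly quasi-nonexpansive* operators, and $\alpha=0$ gives the *quasi-nonexpansive* ones. The values $\alpha\in\,]-1,0[$ give the *demi-contractive* operators. For $\alpha=1$ we obtain the *cutters*, which include metric and subgradient projections. The operator $S$ satisfies the *demi-closedness (DC) principle* iff $y^k\rightharpoonup y$ and $Sy^k-y^k\to0$ imply $y\in\operatorname{Fix}S$.

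A linear operator $P$ is *positive definite* iff $P=P^*$ and $\langle Px,x\rangle\ge c\|x\|^2$ for some $c>0$ and all $x$. Then $\langle x,x'\rangle_P:=\langle P^{-1}x,x'\rangle$ is an equivalent inner product, with norm $\|\cdot\|_P$. A sequence $\{x^k\}$ is *quasi-Fejér monotone* in this norm with respect to a set $F\ne\emptyset$ iff there are summable $\delta_k\ge0$ such that
$$\|x^{k+1}-z\|_P^2\le\|x^k-z\|_P^2+\delta_k\quad\text{for all } z\in F,\ k\ge0 .$$
In this case $\|x^k-z\|_P$ converges for every $z\in F$. If, in addition, all weak cluster points lie in $F$, then $x^k$ converges weakly to a point of $F$ by Opial's lemma [17, Lemma 2.47].

We use Young's inequality $\|\varepsilon*a\|_{\ell^2}\le\|\varepsilon\|_{\ell^1}\|a\|_{\ell^2}$ and the following standard fact.

**Lemma 2.1** *If $R$ is self-adjoint and $x\notin\operatorname{ran}R$, then $\sup\{\langle h,x\rangle:\|Rh\|\le1\}=\infty$.*

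*Proof* Otherwise $Rh\mapsto\langle h,x\rangle$ is a well-defined bounded functional on $\operatorname{ran}R$. It is represented by a vector $x'$, and then $x=Rx'$. □

## 3 Split Common Fixed Point Problem and Linear Methods

Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero linear operator. The SCFPP involves operators $U_1,\dots,U_p$ on $\mathcal H_1$ and $T_1,\dots,T_{m-p}$ on $\mathcal H_2$, where $1\le p<m$. Put $I:=\{1,\dots,p\}$, $L:=\{1,\dots,m\}$ and
$$(\mathcal K_i,A_i,S_i):=\begin{cases}(\mathcal H_1,\mathrm{Id},U_i),& i\in I,\\ (\mathcal H_2,A,T_{i-p}),& i\in L\setminus I.\end{cases}$$
The problem is to find a point of
$$F:=\{x\in\mathcal H_1: A_ix\in\operatorname{Fix}S_i\text{ for all } i\in L\}. \tag{3}$$
We keep $A$, $p$ and $m$ fixed. An $\alpha$-*problem* is a family of $\alpha$-SQNE operators $S_i$, $i\in L$, which satisfy the DC principle and for which $F\neq\emptyset$.

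The block-iterative method of [4] can be written as
$$z^{n+1}=z^n+\sum_{i\in L_n}\omega_i^nA_i^*(S_i-\mathrm{Id})A_iz^n, \tag{4}$$
where $L_n\subseteq L$ and $\omega_i^n>0$. In the following definition we count single evaluations of operators instead of iterations.

**Definition 3.1** A *linear method* consists of a control $\{i_k\}_{k=0}^\infty\subseteq L$, of linear operators $W_k:\mathcal K_{i_k}\to\mathcal H_1$, called *gains*, and of linear operators $E_{kl}:\mathcal K_{i_l}\to\mathcal K_{i_k}$, $l<k$, called the *memory*, such that:

- (A1) the control is intermittent, i.e., $\{i_k,\dots,i_{k+s-1}\}=L$ for some $s$ and all $k$;
- (A2) $\|E_{kl}\|\le\varepsilon_{k-l}$, where $\sum_{d\ge1}\varepsilon_d<\infty$;
- (A3) $0<\inf_k\|W_k\|\le\sup_k\|W_k\|<\infty$.

An *orbit* is generated from an arbitrary $x^0\in\mathcal H_1$ and arbitrary $e^k\in\mathcal K_{i_k}$ with $\sum_k\|e^k\|^2<\infty$ by the linear relations
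$$y^k=A_{i_k}x^k+\sum_{l<k}E_{kl}u^l+e^k,\qquad x^{k+1}=x^k+W_ku^k, \tag{5}$$
together with
$$u^k=S_{i_k}y^k-y^k. \tag{6}$$

The vectors $e^k$ represent errors as well as the influence of additional starting points. Put $H_{kl}:=A_{i_k}W_l+E_{kl}$ for $l<k$ and $H_{kl}:=0$ for $l\ge k$. Then
$$y^k=A_{i_k}x^0+\sum_{l<k}H_{kl}u^l+e^k. \tag{7}$$
Thus the arguments $y^k$ are arbitrary linear combinations of earlier residuals. Condition (A2) says that the effect of each residual settles down to a displacement $W_lu^l$ in $\mathcal H_1$. The point $x^k$ need not be computed by the method. We list three sources of the form (5).

*Blocks and delays.* In (4), number the evaluations of each block consecutively. The gains are $\omega_i^nA_i^*$. We have $E_{kl}=-A_{i_k}W_l$ if $l<k$ belong to the same block, and $E_{kl}=0$ otherwise. Bounded delays are described in the same way.

*Inertia.* Let $t^k=z^k+\Theta_k(z^k-z^{k-1})$, $y^k=A_{i_k}t^k$ and $z^{k+1}=t^k+B_ku^k$, where $\sup_k\|\Theta_k\|<1$ and $\sup_k\|B_k\|<\infty$. Then
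$$W_l=(\mathrm{Id}+\Theta_{l+1}+\Theta_{l+2}\Theta_{l+1}+\cdots)B_l .$$
The memory comes from the tails of this series and decays geometrically.

*Stationary programs.* Let a method with a state $\xi^n$ repeat a sweep of $q$ evaluations,
$$y^{nq+s}=\Psi_s\xi^n+\sum_{t<s}\Delta_{st}u^{nq+t},\qquad \xi^{n+1}=\Phi\xi^n+\sum_{s=0}^{q-1}\Gamma_su^{nq+s}.$$
If $\sum_n\|\Psi_s\Phi^n-A_{i_s}\Lambda\|<\infty$ for some linear operator $\Lambda$ and all $s$, then (5) and (A2) hold with $x^0=\Lambda\xi^0$ and $W_{nq+s}=\Lambda\Gamma_s$. In finite dimensions this requires only that, for the trivial problem $S_i=\mathrm{Id}$ and every $\xi^0$, the arguments $y^{nq+s}$ tend to $A_{i_s}x^*$ for a common $x^*$. Indeed, a convergent matrix sequence $\Psi_s\Phi^n$ converges geometrically.

**Definition 3.2** A pair $(i,B)$ is a *limit gain* iff $W_k/\|W_k\|\to B$ in the operator norm along a subsequence with $i_k=i$. The gains have *recurrent directions* iff $(i_k,W_k/\|W_k\|)$ is a limit gain for every $k$.

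The directions are recurrent, for example, if $W_k=\lambda_kB_{i_k}$ with $\lambda_k>0$ and arbitrary fixed operators $B_i$, or if the control and the directions are periodic. The condition restricts neither the sizes of the gains nor the memory.

**Definition 3.3** A linear method is *matched* iff there are a positive definite $P$ on $\mathcal H_1$ and numbers $w_k>0$ such that
$$W_k=w_kPA_{i_k}^*,\qquad k\ge0. \tag{8}$$
For a matched method and a finitely supported sequence $u=\{u^k\}$, $u^k\in\mathcal K_{i_k}$, define
$$\mathcal Q_\alpha(u):=\sum_kw_k\Big\langle u^k,\ (1+\alpha)u^k-A_{i_k}W_ku^k+2\sum_{l<k}E_{kl}u^l\Big\rangle, \tag{9}$$
$$\kappa:=\lim_{N\to\infty}\ \inf\Big\{\mathcal Q_0(u):\ \sum_kw_k\|u^k\|^2=1,\ u^k=0\text{ for }k<N\Big\}. \tag{10}$$

Note that $PA_i^*$ is the adjoint of $A_i:(\mathcal H_1,\langle\cdot,\cdot\rangle_P)\to\mathcal K_i$. By (A3) we have $0<w_-\le w_k\le w_+<\infty$. By Young's inequality, $\mathcal Q_\alpha$ is a bounded quadratic form for the norm $\|u\|:=(\sum_k\|u^k\|^2)^{1/2}$. The infimum in (10) is nondecreasing in $N$, so $\kappa$ exists and is finite. The pair $(P,\{w_k\})$ is unique up to a rescaling, which does not change $\kappa$.

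We call step $k$ a *repetition* iff there is $l<k$ with $i_l=i_k$ and $H_{kj}=H_{lj}$ for all $j$ with $i_j=i_k$. This means that the method would evaluate $S_{i_k}$ at an old point again if all other operators were identities. There are no repetitions if $H_{kl}\ne0$ whenever $l<k$ and $i_l=i_k$.

**Definition 3.4** A linear method *diverges at level* $\alpha$ iff there are an $\alpha$-problem with $C^\infty$ operators and an orbit such that $\{x^k\}$ and $\{y^k\}$ are unbounded, $\|e^k\|\le2^{-k}$ for all $k$, and $e^k=0$ unless step $k$ is a repetition.

## 4 Properties of Orbits of Linear Methods

In this section a linear method and $\alpha>-1$ are fixed. We treat the vectors $u^k$ in (5) as free variables, and we construct operators satisfying (6) only afterwards.

**Lemma 4.1** *Let the method be matched and let (5) hold. Denote by $u_{<n}$ the sequence obtained from $u$ by replacing $u^k$ with $0$ for $k\ge n$. Then, for all $z\in\mathcal H_1$,*
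$$\|x^n-z\|_P^2=\|x^0-z\|_P^2+\sum_{k<n}w_k\,g_\alpha(u^k,y^k-A_{i_k}z)-\mathcal Q_\alpha(u_{<n})-2\sum_{k<n}w_k\langle u^k,e^k\rangle. \tag{11}$$

*Proof* By (8),
$$\|x^{k+1}-z\|_P^2-\|x^k-z\|_P^2=2w_k\langle u^k,A_{i_k}(x^k-z)\rangle+w_k\langle u^k,A_{i_k}W_ku^k\rangle. \tag{12}$$
Express $A_{i_k}x^k$ by the first relation in (5), and sum over $k<n$. □

**Lemma 4.2** *Let $y^k$ be distinct points of a Hilbert space with $\|y^k\|\to\infty$, and let $g_\alpha(u^k,y^k)<0$ for all $k$. Then there is an $\alpha$-SQNE operator $S$ of class $C^\infty$ with $\operatorname{Fix}S=\{0\}$ and $Sy^k=y^k+u^k$. For every $R>0$ there is $c>0$ such that $\|Sy-y\|\ge c\|y\|$ for $\|y\|\le R$. In particular, $S$ satisfies the DC principle.*

*Proof* Choose disjoint closed balls with centers $y^k$ and radii at most $1$, such that $g_\alpha(u^k,y)\le\frac12g_\alpha(u^k,y^k)$ on the $k$-th ball. None of these balls contains $0$, and a bounded set meets only finitely many of them. Let $\varphi_k$ be a $C^\infty$ function with values in $[0,1]$, supported in the $k$-th ball, with $\varphi_k(y^k)=1$. Put
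$$Sy:=y+\sum_k\varphi_k(y)u^k-\Big(1-\sum_k\varphi_k(y)\Big)\frac{y}{1+\alpha}.$$
Then $S0=0$ and $Sy^k=y^k+u^k$. The function $g_\alpha(\cdot,y)$ is convex, and its value at $-y/(1+\alpha)$ is $-\|y\|^2/(1+\alpha)$. Hence for every $R$ there is $c>0$ with
$$g_\alpha(Sy-y,y)\le-2c\|y\|^2\quad\text{for }\|y\|\le R.$$
This gives $\|Sy-y\|\ge c\|y\|$ for these $y$, and therefore $\operatorname{Fix}S=\{0\}$. It also gives (2). □

Fix a subset $L'\subseteq L$ with $L'\cap I\neq\emptyset$, and put $\mu(x):=\min_{i\in L'}\|A_ix\|$. The operators with indices outside $L'$ will be identities.

**Definition 4.1** Let $x\in\mathcal H_1$, let $\Omega\subseteq\mathcal H_1$ be open, and let $r>0$. We write $x\Rightarrow_r\Omega$ iff there is $\eta>0$ with the following property. For every $N$ there is a finitely supported $u$, with $u^k=0$ unless $k\ge N$ and $i_k\in L'$, such that (5) with $x^0=x$ and $e^k\equiv0$ gives $x^k\in\Omega$ for all large $k$, and
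$$\|y^k\|\ge r\quad\text{and}\quad g_\alpha(u^k,y^k)\le-\eta\|u^k\|\qquad\text{whenever }i_k\in L'. \tag{13}$$

If $x\Rightarrow_r\Omega$, then $\|x\|\ge r$, because $y^k=A_{i_k}x$ for $k<N$. Scaling all vectors, or shifting $x^0$, shows also that
$$tx\Rightarrow_{tr}t\Omega\ \text{ for } t>0,\qquad x+d\Rightarrow_{r/2}\Omega+d\ \text{ for all sufficiently small } d. \tag{14}$$

**Lemma 4.3** *Let $\Omega_n\subseteq\mathcal H_1$ be nonempty open sets and let $r_n\to\infty$. Suppose that, for each $n$, the points $x\in\Omega_n$ with $x\Rightarrow_{r_n}\Omega_{n+1}$ are dense in $\Omega_n$. Then the method diverges at level $\alpha$.*

*Proof* After dropping finitely many sets we may assume that $r_n>1$. A *history* of length $j$ is a tuple $(x^0,\{u^k,e^k\}_{k<j})$ in which $u^k=0$ if $i_k\notin L'$, and $e^k=0$ if $k$ is not a repetition. Histories of length $j$ form a Hilbert space $\mathcal X_j$, and the vectors given by (5) depend linearly and continuously on the history.

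We construct integers $0=k_0<k_1<\cdots$ and closed balls $\mathcal B_n\subseteq\mathcal X_{k_n}$ with radii in $]0,2^{-n}]$. Truncation will map $\mathcal B_{n+1}$ into $\mathcal B_n$, and every history in $\mathcal B_n$ will satisfy:

- (i) $x^{k_n}\in\Omega_n$, and $\|e^k\|<2^{-k}$ for $k<k_n$;
- (ii) $\sup_{k\ge k_n}\|\sum_{l<k_n}E_{kl}u^l\|<1$;
- (iii) $g_\alpha(u^k,y^k)<0$ and $\|y^k\|>r_j-1$ if $i_k\in L'$, $k_j\le k<k_{j+1}$ and $j<n$;
- (iv) $y^k\ne y^l$ if $l<k<k_n$ and $i_l=i_k\in L'$.

Each of these conditions defines an open set. Let $\mathcal B_0$ be a small closed ball in $\Omega_0$, and suppose that $\mathcal B_n$ has been constructed.

A shift of $x^0$ shifts $x^{k_n}$ by the same vector. Hence, by density, some history in the interior of $\mathcal B_n$ satisfies $x^{k_n}\Rightarrow_{r_n}\Omega_{n+1}$. Let $\eta$ be the corresponding constant. By (A2), the vectors $\chi^k:=\sum_{l<k_n}E_{kl}u^l$ tend to $0$. Choose $N\ge k_n$ with $\|\chi^k\|<\eta/2$ for $k\ge N$. Continue the history with $e^k=0$ and with the sequence which Definition 4.1 provides for this $N$.

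For $k\ge k_n$, the resulting $y^k$ differs from the vector in (13) by $\chi^k$. If $i_k\in L'$, we therefore have $\|y^k\|>r_n-1>0$, and $g_\alpha(u^k,y^k)<0$ provided that $u^k\ne0$. Choose $k_{n+1}>k_n$ so far beyond the support of $u$ that (i) and (ii) hold for $n+1$.

Next, for those $k\in[k_n,k_{n+1}[$ with $i_k\in L'$ and $u^k=0$, replace $u^k$ by $-ty^k$, where $t>0$ is small. All arguments change by $O(t)$. At the modified steps the value of $g_\alpha$ becomes $-2t\|y^k\|^2+O(t^2)<0$. Thus the open set of histories of length $k_{n+1}$ which satisfy (i)–(iii), and whose truncations lie in the interior of $\mathcal B_n$, is nonempty.

Each equation $y^k=y^l$ excluded in (iv) defines a proper closed subspace of $\mathcal X_{k_{n+1}}$. Indeed, if $k$ is a repetition, then $y^k-y^l$ contains the free variable $e^k$. Otherwise, by (7), it contains some free variable $u^j$ with $i_j=i_k$ with a nonzero coefficient. A finite union of proper closed subspaces is nowhere dense, so we can choose $\mathcal B_{n+1}$.

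For fixed $n$, the truncations to length $k_n$ of the centers of $\mathcal B_j$, $j\ge n$, form a Cauchy sequence in $\mathcal B_n$. The limits define an infinite history satisfying (i)–(iv) for all $n$. For $i\in L'$, let $S_i$ be the operator given by Lemma 4.2 for the pairs $(u^k,y^k)$ with $i_k=i$. For $i\notin L'$, put $S_i:=\mathrm{Id}$. This is an $\alpha$-problem with $0\in F$, and (6) holds. The sequence $\{y^k\}$ is unbounded by (iii). Since $\|x\|\ge r_n$ on a dense subset of $\Omega_n$, we also have $\|x^{k_n}\|\ge r_n$. □

The next lemma says that slow motions are not affected by the memory.

**Lemma 4.4** *Let $(i,B)$ be a limit gain with $i\in L'$. Let $c_{j+1}=c_j+Bv_j$ for $0\le j<n$, and let $c_n$ belong to an open set $\Omega$. Suppose that*
$$\langle v_j,A_ic\rangle<0\quad\text{and}\quad\mu(c)>r\qquad\text{for all } c\in[c_j,c_{j+1}],\ 0\le j<n.$$
*Then $c_0\Rightarrow_r\Omega$.*

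*Proof* By compactness there is $\eta>0$ such that $\langle v_j,A_ic\rangle\le-\eta\|v_j\|$ and $\mu(c)\ge r+\eta$ on the $j$-th segment, for every $j$. Given $N$ and an integer $\nu\ge1$, choose $n\nu$ steps $k\ge N$ with $i_k=i$ and $\big\|W_k/\|W_k\|-B\big\|\le1/\nu$. Divide them into $n$ consecutive groups of $\nu$ steps. Put $u^k:=v_j/(\nu\|W_k\|)$ in the $j$-th group, and $u^k:=0$ at all other steps.

By (A2) and (A3), both $u^k$ and $y^k-A_{i_k}x^k$ are $O(1/\nu)$, uniformly in $k$. Every $x^k$ lies within $O(1/\nu)$ of the polygon, and within $O(1/\nu)$ of the $j$-th segment if $k$ is in the $j$-th group. The final value of $x^k$ is $c_n+O(1/\nu)$. Consequently, for $i_k\in L'$,
$$\|y^k\|\ge r+\eta-O(1/\nu),\qquad g_\alpha(u^k,y^k)\le\big(-2\eta+O(1/\nu)\big)\|u^k\|.$$
It remains to take $\nu$ large. □

If a limit gain with an index in $I$ is positive definite, then slow motions can turn a vector with almost no loss of length. Hence a local increase of length, however small, can be repeated indefinitely.

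**Lemma 4.5** *Let $L'=L$ and $\dim\mathcal H_1\ge2$. Let $(i_0,P)$ be a limit gain with $i_0\in I$ and $P$ positive definite. Let $\|x\|_P=1$, $Ax\ne0$ and $r:=\mu(x)/2$. Suppose that for every $\sigma>0$ there is $\rho>1$ such that*
$$x\Rightarrow_r\Omega(\sigma,\rho):=\{x':\|x'-x\|_P<\sigma,\ \|x'\|_P>\rho\}. \tag{15}$$
*Then the method diverges at level $\alpha$.*

*Proof* Choose $\sigma\in\,]0,\frac14]$ such that $\mu(c)>r$ whenever $\|c-x\|_P\le8\sigma$. Choose $\rho>1$ with $x\Rightarrow_r\Omega(\sigma,\rho^2)$, and put $\Omega':=\Omega(2\sigma,\rho)$. By (14), there is an open ball $\Omega''$ centered at $x$ such that $x''\Rightarrow_{r/2}\Omega'$ for all $x''\in\Omega''$.

We claim that $x'\Rightarrow_r\rho\Omega''$ for all $x'\in\Omega'$. Identify a two-dimensional subspace containing $x$ and $x'$, equipped with $\|\cdot\|_P$, isometrically with $\mathbb C$, so that $x=1$. Then $x'=\exp a$ with $|a|\le4\sigma$, and $b:=\ln\rho$ satisfies $0<b<\operatorname{Re}a$. For an integer $n\ge1$ put
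$$\zeta:=\exp\frac{b-a}{n},\qquad c_j:=\zeta^jx',\qquad v_j:=P^{-1}(c_{j+1}-c_j).$$
Then $c_0=x'$ and $c_n=\rho x$. Each $c_j$, $0\le j\le n$, is the exponential of a number of modulus at most $4\sigma\le1$. Hence $|c_j-1|\le8\sigma$, and $\mu>r$ on the polygon. For $c=c_j+s(c_{j+1}-c_j)$, $s\in[0,1]$, we have
$$\langle v_j,c\rangle=\langle c_{j+1}-c_j,c\rangle_P=|c_j|^2\big(\operatorname{Re}(\zeta-1)+s|\zeta-1|^2\big).$$
The last factor equals $(b-\operatorname{Re}a)/n+O(n^{-2})$, which is negative for large $n$. The claim now follows from Lemma 4.4.

By (14), Lemma 4.3 applies to $\Omega_{2j}:=\rho^j\Omega''$, $\Omega_{2j+1}:=\rho^j\Omega'$ and $r_{2j}=r_{2j+1}:=\rho^jr/2$. □

## 5 Convergence Results

We start with sufficiency, which needs no assumption on the rank of $A$. As before, $\alpha>-1$.

**Theorem 5.1** *Let a linear method be matched and let $\alpha+\kappa>0$. Then, for every $\alpha$-problem and every orbit, $\{x^k\}$ is quasi-Fejér monotone with respect to $F$ in the norm $\|\cdot\|_P$ and converges weakly to a point of $F$. Moreover, $u^k$ and $y^k-A_{i_k}x^k$ are square-summable.*

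*Proof* By (10), there are $N$ and $\beta>0$ such that $\mathcal Q_\alpha(v)\ge\beta\|v\|^2$ for all finitely supported $v$ vanishing before $N$. Let $z\in F$. We restart (5) at step $N$, with the square-summable errors $\tilde e^k:=e^k+\sum_{l<N}E_{kl}u^l$, $k\ge N$. Put $s_n^2:=\sum_{N\le k<n}\|u^k\|^2$. Then (11) and (2) give
$$\beta s_n^2\le\|x^N-z\|_P^2+2w_+\|\tilde e\|\,s_n .$$
Hence $\{u^k\}$ is square-summable. By Young's inequality, so is $f^k:=y^k-A_{i_k}x^k$.

By (2) we have $\langle u^k,y^k-A_{i_k}z\rangle\le0$. Therefore (12) yields
$$\|x^{k+1}-z\|_P^2\le\|x^k-z\|_P^2+2w_+\|u^k\|\,\|f^k\|+w_+\|A_{i_k}W_k\|\,\|u^k\|^2 .$$
This is quasi-Fejér monotonicity.

Let $x^{n_j}\rightharpoonup x^*$ and $i\in L$. By (A1) there are $k_j\in[n_j,n_j+s[$ with $i_{k_j}=i$. Since $x^{k+1}-x^k\to0$ and $f^k\to0$, we have $y^{k_j}\rightharpoonup A_ix^*$. Since $u^{k_j}\to0$, the DC principle gives $A_ix^*\in\operatorname{Fix}S_i$. Thus $x^*\in F$, and Opial's lemma completes the proof. □

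The first converse produces the inner product. It does not involve the memory.

**Theorem 5.2** *Let $\operatorname{rank}A\ge2$, and let a linear method have a limit gain $(i_0,P)$ with $i_0\in I$. Suppose that, for some $\alpha>-1$, the method does not diverge at level $\alpha$. Then $P$ is positive definite, and $B$ is a positive multiple of $PA_i^*$ for every limit gain $(i,B)$.*

*Proof* In the first two steps we take $L'=\{i_0\}$, so that $\mu(x)=\|x\|$.

*Step 1: $P$ is self-adjoint and $\langle Px,x\rangle\ge0$ for all $x$.* Suppose not. Then there are a finite-rank orthogonal projection $\Pi$, a linear operator $D=D\Pi$ and $\epsilon>0$ such that
$$\langle Dx,x\rangle=-\epsilon\|\Pi x\|^2\ \text{ for all } x,\qquad\operatorname{tr}(PD)>0.$$
Indeed, if $\langle Pa,b\rangle>\langle Pb,a\rangle$, let $\Pi$ project onto $\operatorname{span}\{a,b\}$, and put $Dx:=\langle x,b\rangle a-\langle x,a\rangle b-\epsilon\Pi x$ with a small $\epsilon$. If $\langle Pa,a\rangle<0$, let $\Pi$ project onto $\operatorname{span}\{a\}$, and put $D:=-\Pi$.

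The finite-rank operator $PD$ has a possibly complex eigenvalue $\omega$ with $\operatorname{Re}\omega>0$. Thus it has an invariant subspace $X$, which we identify linearly with $\mathbb R$ or $\mathbb C$, on which it acts as multiplication by $\omega$. In particular, $\Pi$ is injective on $X$. Hence there are $t,\epsilon'>0$ with
$$\langle Dx,x+sPDx\rangle\le-\epsilon'\|x\|^2\qquad\text{for } x\in X,\ s\in[0,t].$$
Take $c_0\in X\setminus\{0\}$ and put $c_{n+1}:=c_n+tPDc_n$. Since $|1+s\omega|>1$ for $s>0$, the distances from $0$ to the segments $[c_n,c_{n+1}]$ tend to infinity. For large $n$, $\|d\|<1$ and $c\in[c_n+d,c_{n+1}+d]$ we have
$$\langle Dc_n,c\rangle\le-\epsilon'\|c_n\|^2+\|D\|\,\|c_n\|<0 .$$
By Lemma 4.4, the open unit balls centered at $c_n$, for large $n$, satisfy the assumptions of Lemma 4.3. This is a contradiction.

*Step 2: $P$ is positive definite.* Suppose not. Then $P^{1/2}$ is not surjective, so the complement of its range is dense. Recall that $\|P\|=1$. Choose a unit vector $b$ with $\langle Pb,b\rangle>0$, and put
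$$t:=2/\langle Pb,b\rangle,\qquad\Omega_n:=\{x:\langle x,b\rangle>n+1\}.$$
Let $x\in\Omega_n\setminus\operatorname{ran}P^{1/2}$. By Lemma 2.1 there is $h$ with $\|P^{1/2}h\|\le1$ and $\langle h,x\rangle>t\langle b,x\rangle+(t+1)^2$. For $v:=tb-h$ we obtain $\langle Pv,b\rangle\ge1$ and
$$\langle v,x+sPv\rangle\le t\langle b,x\rangle-\langle h,x\rangle+(t+1)^2<0,\qquad s\in[0,1].$$
Thus $x\Rightarrow_{n+1}\Omega_{n+1}$ by Lemma 4.4, and Lemma 4.3 again gives a contradiction.

*Step 3: the other limit gains.* Now let $L'=L$. Let $(i,B)$ be a limit gain, and put $C:=B^*P^{-1}$. Suppose that, for some $x$ with $A_ix\neq0$, the vector $Cx$ is not a nonnegative multiple of $A_ix$. Then $v:=Cx/\|Cx\|-A_ix/\|A_ix\|$ satisfies
$$\langle v,A_ix\rangle<0<\langle v,Cx\rangle=\langle Bv,x\rangle_P .$$
These inequalities persist under small perturbations and positive rescalings of $x$. Hence we may assume that $Ax\ne0$ and $\|x\|_P=1$. For all small $t>0$, Lemma 4.4 applies to the segment $[x,x+tBv]$ with $r=\mu(x)/2$, and $\|x+tBv\|_P>1$. So (15) holds, and Lemma 4.5 gives a contradiction.

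Consequently, $Cx=c(x)A_ix$ with $c(x)\ge0$ whenever $A_ix\ne0$. If $A_ix$ and $A_ix'$ are linearly independent, then linearity gives $c(x)=c(x+x')=c(x')$. Since $\operatorname{rank}A_i\ge2$, the function $c$ is constant. By continuity $C=cA_i$, that is, $B=cPA_i^*$. Finally, $c>0$ because $\|B\|=1$. □

**Corollary 5.1** *Let $\mathcal H_1$ and $\mathcal H_2$ be finite-dimensional and let $\operatorname{rank}A\ge2$. If a linear method does not diverge at some level $\alpha$, then there is a positive definite $P$ such that*
$$\frac{W_k}{\|W_k\|}-\frac{PA_{i_k}^*}{\|PA_{i_k}^*\|}\to0 .$$

*Proof* By compactness, every subsequence of the pairs $(i_k,W_k/\|W_k\|)$ has a further subsequence converging to a limit gain. Apply Theorem 5.2. □

The second converse is less direct. A negative value of $\mathcal Q_\alpha$ concerns only a weighted sum, whereas (2) must hold at every single step. We enforce the individual inequalities by corrections of second order along $A_{i_k}x$. By (11), their cost is measured by exactly the weights $w_k$.

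**Theorem 5.3** *Let $A$ have infinite rank. If a linear method is matched and $\alpha+\kappa<0$, then it diverges at level $\alpha$.*

*Proof* Let $L'=L$, and normalize $P$ so that $\|P\|=1$. Then $(1,P)$ is a limit gain. We verify the assumption of Lemma 4.5.

*Step 1: localization.* By (10), there is $\beta>0$ such that for every $N$ some finitely supported $u\ne0$ vanishing before $N$ satisfies $\mathcal Q_\alpha(u)\le-3\beta\|u\|^2$. Choose $\ell$ such that
$$2w_+\sum_{d\ge1}\min\{1,d/\ell\}\,\varepsilon_d\le\beta .$$
There are $\ell$ partitions of the integers into intervals of $\ell$ elements. Two indices at distance $d$ are separated by the fraction $\min\{1,d/\ell\}$ of these partitions. For each partition, add up the values of $\mathcal Q_\alpha$ on the restrictions of $u$ to its intervals. The average of these $\ell$ sums is at most $\mathcal Q_\alpha(u)+\beta\|u\|^2\le-2\beta\|u\|^2$.

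Hence one of the restrictions gives, after normalization, a sequence $a$ with $\|a\|=1$ and $\mathcal Q_\alpha(a)\le-2\beta$. It is supported in a set $J_N\subseteq[N,\infty[$ of at most $\ell$ indices.

*Step 2: choice of $x$.* Fix a subspace $X\subseteq(\ker A)^\perp$ of dimension $\ell+1$. For each $N$ there is $x_N\in X$ with $\|x_N\|_P=1$ and $\langle a^k,A_{i_k}x_N\rangle=0$ for $k\in J_N$. Along a subsequence, $x_N\to x\in X$, so $\|x\|_P=1$ and $Ax\ne0$. Replace each $a^k$ by its orthogonal projection onto $\{A_{i_k}x\}^\perp$. Along the subsequence, the resulting change of $a$ tends to $0$. Since $\mathcal Q_\alpha$ is bounded, for every $N$ there is a sequence $a$, supported in a set $J\subseteq[N,\infty[$ of at most $\ell$ indices, such that
$$\|a\|\le1,\qquad\langle a^k,A_{i_k}x\rangle=0\ \text{ for all }k,\qquad\mathcal Q_\alpha(a)\le-\beta. \tag{16}$$

*Step 3: correction.* Put $\theta:=\beta/(2\ell w_+)$ and $b^k:=\sum_{l<k}H_{kl}a^l$. For $t>0$ define
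$$u^k:=ta^k-\frac{t^2}{2}\big(g_\alpha(a^k,b^k)+\theta\big)\frac{A_{i_k}x}{\|A_{i_k}x\|^2}\quad\text{for }k\in J,$$
and $u^k:=0$ otherwise. Apply (5) with $x^0=x$ and $e^k\equiv0$. All $O$-terms below are uniform in $k$ and $N$. By (7), $y^k=A_{i_k}x+tb^k+O(t^2)$. The orthogonality in (16) therefore gives
$$g_\alpha(u^k,y^k)=-\theta t^2+O(t^3),\qquad k\in J .$$
The final value $x'$ of $x^k$ satisfies $x'=x+O(t)$. By (11) with $z=0$ and by (16),
$$\|x'\|_P^2\ge1-\ell w_+\theta t^2+\beta t^2+O(t^3)=1+\tfrac12\beta t^2+O(t^3).$$
Given $\sigma>0$, we can thus fix $t$, independently of $N$, so small that $\|x'-x\|_P<\sigma$, $\|x'\|_P^2>1+\beta t^2/4$, $\|y^k\|\ge\mu(x)/2$ for all $k$, and
$$\|u^k\|\le2t,\qquad g_\alpha(u^k,y^k)\le-\theta t^2/2\qquad\text{for }k\in J.$$
Then (13) holds with $\eta=\theta t/4$, and (15) holds with $\rho^2=1+\beta t^2/4$. □

**Remark 5.1** The infinite rank is used only in Step 2. For an arbitrary $A\neq0$, the conclusion holds for the doubled data $A\oplus A$, $W_k\oplus W_k$, $E_{kl}\oplus E_{kl}$, which have the same $\kappa$. To obtain (16), take $a$ in the first copy and $x$ in the second. Hence the condition on $\kappa$ is also necessary for matrix schemes which respect direct sums and are meant to work in all finite dimensions.

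We can now state the main result.

**Theorem 5.4** *Let $A$ have infinite rank, and let the gains of a linear method have recurrent directions. Consider all SCFPPs with $F\ne\emptyset$ whose operators are strongly quasi-nonexpansive and satisfy the DC principle. The following statements are equivalent:*

- *(a) for every such problem and every orbit, $x^k$ converges weakly to a point of $F$;*
- *(b) for every such problem and every orbit, $\{x^k\}$ is bounded;*
- *(c) there is a positive definite $P$ such that, for every such problem and every orbit, $\{x^k\}$ is quasi-Fejér monotone with respect to $F$ in the norm $\|\cdot\|_P$;*
- *(d) the method is matched and $\kappa\ge0$.*

*If the method has no repetitions, then the equivalence remains true when (a)–(c) are restricted to orbits with $e^k\equiv0$.*

*Proof* The problems under consideration are exactly the $\alpha$-problems with $\alpha>0$. By Theorem 5.1, (d) implies (a) and (c), and each of these implies (b).

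If (b) holds, then the method diverges at no level $\alpha>0$. By Theorem 5.2 and the recurrence of the directions, it is matched. If $\kappa<0$, then Theorem 5.3 with $\alpha=-\kappa/2$ gives a contradiction. The last assertion follows from Definition 3.4. □

The operators of Lemma 4.2 are nonlinear. For periodic methods the same obstructions appear for systems of linear equations, provided that we may increase the number of equations.

**Proposition 5.1** *Let $A$ have infinite rank, and let a linear method be periodic: $i_{k+q}=i_k$, $W_{k+q}=W_k$ and $E_{k+q,l+q}=E_{kl}$. Let $W_k$ be positive definite for some $k$ with $i_k\in I$. Suppose that the method is not matched, or that it is matched and $\alpha+\kappa<0$. Then there are a multiple $n$ of $q$ and operators $R_k$ on $\mathcal K_{i_k}$, $0\le k<n$, with the following properties. Each $R_k$ is a relaxation, with a parameter in $[0,2/(1+\alpha)[$, of the projection onto a hyperplane through $0$. The method with $S_{i_k}$ replaced by $R_{k\bmod n}$ has an orbit with summable $e^k$ and $x^{jn}=\rho^jx^0$ for all $j$, where $\rho>1$ and $x^0\ne0$.*

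*Proof* In both cases the assumption of Lemma 4.5 holds, by Step 3 of Theorem 5.2 or by the proof of Theorem 5.3. In the notation of that lemma, take a sequence leading from $x$ to some $x'\in\Omega'$. After a long pause, follow the polygon from $x'$ to $\rho x$. By periodicity we can use steps with $W_k/\|W_k\|=P$ in Lemma 4.4, so the final point is exactly $\rho x$. We obtain a finitely supported $v$ which leads from $x$ to $\rho x$, and whose arguments $\bar y^k$ satisfy $g_\alpha(v^k,\bar y^k)<0$ whenever $v^k\ne0$.

Let $n$ be a multiple of $q$ beyond the support of $v$. Put $x^0:=x$, $u^{jn+k}:=\rho^jv^k$ for $0\le k<n$, and
$$e^k:=\sum_{j\ge1}\rho^{-j}\sum_lE_{k+jn,l}\,v^l\qquad\text{for } k\ge0.$$
These errors are summable. By periodicity, $x^{jn}=\rho^jx$ and $y^{jn+k}=\rho^j(\bar y^k+e^k)$ for $0\le k<n$. Since $\sup_k\|e^k\|\to0$ as $n\to\infty$, for large $n$ we have $g_\alpha(v^k,y^k)<0$ whenever $v^k\neq0$. For these $k$ put
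$$R_ky:=y+\frac{\langle v^k,y\rangle}{\langle v^k,y^k\rangle}\,v^k .$$
This is a relaxed projection onto $\{v^k\}^\perp$ with the parameter $-\|v^k\|^2/\langle v^k,y^k\rangle\in\,]0,2/(1+\alpha)[$. For the other $k$ put $R_k:=\mathrm{Id}$. Then (6) holds with these operators. □

## 6 Examples

We say that a method is *convergent* iff it has property (a) of Theorem 5.4. Except in Example 6.3, we suppose that $A$ has infinite rank. All controls are intermittent, and all weights and step sizes are bounded and bounded away from zero.

**Example 6.1** Method (4) is matched with $P=\mathrm{Id}$ and has no repetitions. Each block contributes
$$\sum_kw_k\|u^k\|^2-\Big\|\sum_kw_kA_{i_k}^*u^k\Big\|^2$$
to $\mathcal Q_0(u)$, where $k$ runs over the block. Hence $\kappa=1-\limsup_n\lambda_n$, where
$$\lambda_n:=\Big\|\sum_{i\in L_n}\omega_i^nA_i^*A_i\Big\|=\sum_{i\in L_n}\omega_i^n\|A_i\|^2 .$$
Theorem 5.1 with $\alpha=0$ recovers [4, Corollary 5.1]. By Theorem 5.4, the method is convergent if and only if $\limsup_n\lambda_n\le1$.

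**Example 6.2** Consider the asynchronous method
$$x^{k+1}=x^k+\frac{\lambda_k}{\|A_{i_k}\|^2}A_{i_k}^*(S_{i_k}-\mathrm{Id})A_{i_k}x^{k-d_k},\qquad0\le d_k\le\min\{k,\tau\}.$$
It is matched with $P=\mathrm{Id}$ and $w_k=\lambda_k/\|A_{i_k}\|^2$. It has no repetitions if $i_l\ne i_k$ for $k-d_k\le l<k$. Define a symmetric matrix $G$ by $G_{kl}=G_{lk}:=\sqrt{\lambda_k\lambda_l}$ for $k-d_k\le l\le k$, all other entries being $0$. Let $G_N$ be its restriction to the indices $k,l\ge N$.

For $t_k:=\sqrt{w_k}\|u^k\|$ we have $\|W_ku^k\|\le\sqrt{\lambda_k}\,t_k$. Therefore
$$\mathcal Q_0(u)\ge\sum_kt_k^2-\sum_{k,l}G_{kl}t_kt_l .$$
Equality is approached by taking each $u^k$ to be a nonnegative multiple of $A_{i_k}v$, where $\|v\|=1$ and $A^*Av-\|A\|^2v\to0$. Thus $\kappa=1-\lim_N\|G_N\|$, and the method is convergent if and only if $\lim_N\|G_N\|\le1$. This decides every individual pattern of bounded delays.

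Let $\lambda_k\equiv\lambda$. If $d_k=\tau$ for all large $k$, the criterion reads $\lambda\le1/(1+2\tau)$. The same constant appears in the sufficient condition of [10] for one block. Suppose instead that $d_k=\tau$ on an infinite set of steps lying more than $\tau$ apart, and that $d_k=0$ otherwise. Then the off-diagonal entries of $G$ form disjoint stars with $\tau$ edges. The criterion becomes $\lambda\le1/(1+\sqrt\tau)$, no matter how rare the delays are.

**Example 6.3** Let $\operatorname{rank}A\ge2$, let $P$ be positive definite, and let $B:\mathcal H_2\to\mathcal H_1$ be linear with $AB\neq0$. Consider
$$x^{2n+1}=x^{2n}+\gamma_nB(T-\mathrm{Id})Ax^{2n},\qquad x^{2n+2}=x^{2n+1}+\lambda_nP(U-\mathrm{Id})x^{2n+1}.$$
For $P=\mathrm{Id}$ this is a *CQ*-type method with a back-projector $B$ in place of $A^*$. For a given system of linear equations, iterations with an unmatched back-projector may converge [18,19].

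By Theorem 5.2, however, the above method diverges at every level unless $B$ is a positive multiple of $PA^*$. This happens without errors, for arbitrarily small step sizes and mismatches, and already in $\mathbb R^2$. It persists if any fading memory is added while the gains are kept. For $B=PA^*$, formula (10) gives
$$\kappa=1-\limsup_n\max\{\lambda_n\|P\|,\ \gamma_n\|APA^*\|\}.$$

**Example 6.4** The alternating method of Moudafi [20], applied to the SCFPP, has the form
$$z^{n+1}=U(z^n-\gamma A^*d^n),\qquad q^{n+1}=T(q^n+\gamma h^n),$$
where $d^n:=Az^n-q^n$ and $h^n:=Az^{n+1}-q^n$. For cutters satisfying the DC principle, convergence was proved in [20] for $0<\gamma<\min\{1,\|A\|^{-2}\}$. We consider the range $0<\gamma<2\min\{1,\|A\|^{-2}\}$ and show that, within it, the threshold for cutters is
$$\gamma^*:=\tfrac23\big(1+\|A\|^{-2}\big).$$
For $\|A\|=1$ this gives $4/3$.

Write $\Delta z^n:=z^{n+1}-z^n$. The residuals are $u^{2n}=\Delta z^n+\gamma A^*d^n$ and $u^{2n+1}=(1-\gamma)h^n-d^{n+1}$. They satisfy
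$$d^{n+1}=(1-\gamma)(\mathrm{Id}-\gamma AA^*)d^n+(1-\gamma)Au^{2n}-u^{2n+1},$$
where the coefficient of $d^n$ has norm less than $1$. Likewise, $\mathrm{Id}+(1-\gamma)A^*A=\gamma^{-1}(\mathrm{Id}-(1-\gamma)(\mathrm{Id}-\gamma A^*A))$ is positive definite. Denote its inverse by $P$, and put
$$x^{2n}:=z^n-PA^*d^n,\qquad x^{2n+1}:=x^{2n}+Pu^{2n}.$$
Then $x^{2n+2}=x^{2n+1}+PA^*u^{2n+1}$. For $k\in\{2n,2n+1\}$, the difference $y^k-A_{i_k}x^k$ is a fixed linear function of $d^n$ and, if $k$ is odd, of $u^{2n}$. Thus we have a matched linear method with $w_k=1$, although $P$ does not appear in its definition.

Let $z^0=0$, $q^0=0$, and let $u$ be finitely supported. As in [20], put $V_n:=\|z^n\|^2+\|q^n\|^2-\gamma\|Az^n\|^2$. Expanding the inner products gives
$$g_1(u^{2n},y^{2n})+g_1(u^{2n+1},y^{2n+1})=2\langle u^{2n},z^{n+1}\rangle+2\langle u^{2n+1},q^{n+1}\rangle=V_{n+1}-V_n+D_n,$$
where
$$D_n:=\|\Delta z^n\|^2-\gamma\|h^n-d^n\|^2+(1-\gamma)\|h^n-d^{n+1}\|^2+\gamma\|h^n\|^2+\gamma\|d^{n+1}\|^2 .$$
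Since $d^n\to0$, we have $\lim_nV_n=\lim_k\|x^k\|_P^2$. Hence (11) yields $\mathcal Q_1(u)=\sum_nD_n$.

Let $\gamma<\gamma^*$. For $\epsilon\in\,]0,1[$ put $c_1:=\max\{0,\gamma-(1-\epsilon)\|A\|^{-2}\}$ and $c_2:=\max\{0,\gamma-1\}$. Because $h^n-d^n=A\Delta z^n$, we obtain
$$\mathcal Q_1(u)\ge\epsilon\sum_n\|\Delta z^n\|^2+(\gamma-2c_1-2c_2)\sum_n\big(\|h^n\|^2+\|d^n\|^2\big).$$
As $\epsilon\to0$, the factor $\gamma-2c_1-2c_2$ tends to
$$\min\{\gamma,\ 2-\gamma,\ 2\|A\|^{-2}-\gamma,\ 3(\gamma^*-\gamma)\}>0 .$$
For small $\epsilon$ the lower bound therefore dominates a positive multiple of $\|u\|^2$, so $1+\kappa>0$. By Theorem 5.1, for every $1$-problem we have $d^n\to0$, and $z^n$ converges weakly to a solution.

Let $\gamma>\gamma^*$. Choose a unit vector $v$ with $4+(4-6\gamma)\|Av\|^2<0$. Put $z^n:=2nv$ and $q^n:=(2n+1)Av$ for $1\le n\le M$, and put $z^n:=(2M+2)v$ and $q^n:=Az^n$ for $n>M$. The corresponding $u$ is finitely supported, and $D_n=4+(4-6\gamma)\|Av\|^2$ for $1\le n<M$. The terms $D_0$ and $D_M$ do not depend on $M$, and the remaining terms vanish. Hence $\mathcal Q_1(u)<0$ for large $M$. By periodicity $1+\kappa<0$, so the method diverges at level $1$ by Theorem 5.3.

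## 7 Conclusions

For an operator $A$ of infinite rank we characterized the convergent methods among all linear methods satisfying (A1)–(A3) whose gains have recurrent directions (Theorem 5.4). In this class, the use of the adjoint and quasi-Fejér monotonicity in a fixed inner product are consequences of the boundedness of orbits. For a matched method, the number $-\kappa$ separates the constants $\alpha$ for which all $\alpha$-problems are solved from those for which some orbit is unbounded (Theorems 5.1 and 5.3).

The borderline value $\alpha=-\kappa$ is not decided here. Our class also excludes vanishing gains, step sizes depending on the iterates, and memory which does not fade, as in anchored methods. Finally, for a fixed number of metric projections a method may converge under weaker conditions than ours.
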